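# Optimal Rates for Federated Learning with Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds are needed to find a stationary point of a smooth nonconvex objective with shared and personal parameters, when $m$ of $n$ devices are sampled per round. We give an alternating algorithm whose guarantee improves on those of FedAlt and FedAvg-P. It needs neither bounded gradient diversity nor a Lipschitz condition linking the two groups of parameters. For all sufficiently small target errors, we prove a lower bound for arbitrary randomized algorithms that matches it up to an absolute constant. Without personal parameters, the result replaces the factor $n^{2/3}/m$ of SCAFFOLD-M by the optimal $\sqrt n/m$, with no smoothness assumption on individual samples.

## 1 Introduction

In federated learning (McMahan et al., 2017), $n\ge2$ devices train a model on data that they keep to themselves, and a server reaches $m$ random devices per round. When their data differ, each device can keep part of the model as its own. This gives the problem
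$$\min_{u,V}\ F(u,V):=\frac1n\sum_{i=1}^nF_i(u,v_i),\qquad V=(v_1,\dots,v_n),\tag{1}$$
where $u$ is shared and $v_i$ is personal.

Pillutla et al. (2022) analyzed FedAlt for (1). A sampled device takes $\tau_v$ stochastic gradient steps in $v_i$ and then $\tau_u$ steps in a copy of $u$, and the server averages the copies. With $p=m/n$ and block smoothness constants $L_u,L_v$, their measure of stationarity is
$$\mathcal G(u,V)=\frac1{L_u}\|\nabla_uF(u,V)\|^2+\frac{p}{L_v}\cdot\frac1n\sum_{i=1}^n\|\nabla_vF_i(u,v_i)\|^2 .$$
In units where $L_u=L_v=1$, their main theorem states that a random iterate among the first $T$ satisfies
$$\mathbb E\,\mathcal G\lesssim\sqrt{\frac\Delta T\Big((1-p)\delta^2+\sigma_u^2+\big(p+\chi^2(1-p)\big)\sigma_v^2\Big)}+O(T^{-2/3}).\tag{2}$$
Here $\Delta$ bounds the initial gap, $\sigma_u^2$ and $\sigma_v^2$ are gradient variances, and $\delta^2$ bounds the gradient diversity. The constant $\chi$ is the Lipschitz constant of each partial gradient in the *other* block. The symbol $\lesssim$ hides only absolute constants.

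We show that, for $T\gtrsim (n/m)\log n$, a different form of alternation achieves
$$\mathbb E\,\mathcal G\lesssim\sqrt{\frac\Delta T\Big(\frac{\sigma_u^2}{m\tau_u}+\frac{p\,\sigma_v^2}{\tau_v}\Big)}+\frac\Delta T+\min\Big\{\Big(\frac{\Delta\delta}{mT}\Big)^{2/3},\ \frac{\sqrt n\,\Delta}{mT}\Big\}.\tag{3}$$
The constant $\chi$ is absent, and $\delta=\infty$ is allowed.

**Contributions.**

- We introduce *PhasedAlt* and bound its round complexity (Theorem 1), which gives (3).
- We prove a *matching lower bound* for all randomized algorithms and any number of local steps (Theorem 2). No logarithmic factor is lost.
- We show that the change of algorithm is necessary: in its analyzed range of step sizes, FedAlt cannot attain (3) (Proposition 3).

**Related work.** The sharpest earlier analysis of (1) in this setting that we know is by Chen et al. (2023). Their FedAvg-P gains linear speedup in $m$ and in the number of local steps, but keeps $\delta$ in the $T^{-1/2}$ term. Their Scaffold-P uses the control variates of Karimireddy et al. (2020) to avoid the diversity assumption. Both analyses assume cross-Lipschitz gradients.

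Without personal parameters, SCAFFOLD-M (Cheng et al., 2024) has the optimal noise term and a second term $(1+n^{2/3}/m)\Delta/T$. The two branches of the minimum in (3) were obtained by Patel et al. (2022) and Cheng et al. (2024), respectively, assuming that the *sample* losses are smooth. We assume only bounded variance.

Our gradient estimator uses known ingredients: anchors (Johnson and Zhang, 2013), recursive differences (Nguyen et al., 2017; Fang et al., 2018), nesting (Zhou et al., 2018), and stored gradients (Defazio et al., 2014). Li et al. (2021) combined stored gradients with recursion, and Lei et al. (2017) used epochs of random length. What we add is a schedule that controls non-cancelling noise, and an alternation that needs no cross-smoothness.

Our lower bound builds on the chain and radial map of Carmon et al. (2020), and on the Bernoulli oracle and smooth cutoff of Arjevani et al. (2023). The closest result is by Peng et al. (2026). They prove the tight $\sqrt n$ lower bound for noiseless, individually smooth finite sums by spreading gated hidden directions over the components. We use the same principle with a different encoding, which handles parallel devices, local queries, and a uniform bound on diversity.

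## 2 Partially Personalized Models

Problem (1) covers personal input layers, output layers and adapters. It also covers regularized full personalization, where $F_i(u,v_i)=f_i(v_i)+\frac\lambda2\|v_i-u\|^2$. In that example $\nabla_uF_i-\nabla_uF=\lambda(\bar v-v_i)$ is unbounded, which is one reason to allow $\delta=\infty$.

We use the following protocol. In each round a uniformly random set $S$ of $m$ devices is drawn, independently of the past. Each sampled device may make $2\tau_u$ calls for a stochastic $u$-gradient and $\tau_v$ calls for a stochastic $v$-gradient. Devices communicate only between rounds.

For the lower bound, query points may depend on random bits, on everything any device observed in earlier rounds, and on the querying device's own answers in the current round. The output may depend on the entire history. Our algorithm uses much less: it exchanges $O(1)$ vectors of the size of $u$ with each sampled device, and it never transmits $v_i$.

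Replacing $u$ by $\sqrt{L_u}\,u$ and $v_i$ by $\sqrt{L_v}\,v_i$ preserves $\mathcal G$. **We therefore take $L_u=L_v=1$.** To restore the units in any bound, replace $\sigma_u^2,\delta^2,\sigma_v^2$ by $\sigma_u^2/L_u,\ \delta^2/L_u,\ \sigma_v^2/L_v$.

## 3 Algorithms and Convergence Analysis

Let $\widehat\nabla_u$ and $\widehat\nabla_v$ denote averages of $\tau_u$ and $\tau_v$ fresh stochastic gradients. For fixed $V$, one round produces one fresh copy of
$$D(x,y)=\frac1m\sum_{i\in S}\big[\widehat\nabla_uF_i(x,v_i)-\widehat\nabla_uF_i(y,v_i)\big].$$
PhasedAlt has integer parameters $R,\ell,K\ge1$ and $W\ge0$, and an optional *memory*. Put $B=\ell R$ and $M=\ell^2R$. Device $i$ holds a vector $h_i$ and reports changes to it, so the server knows $\bar h=\frac1n\sum_ih_i$.

> **Algorithm 1: PhasedAlt**
> 1. Set all $h_i=0$. For $W$ warm-up rounds, each sampled device sets $h_i\gets\widehat\nabla_uF_i(u^0,v_i^0)$.
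> 2. For cycles $k=0,\dots,K-1$, compute $(\hat u^k,u^{k+1})=\mathrm{SharedPhase}(u^k,V^k)$ and then $V^{k+1}=\mathrm{PersonalPhase}(u^{k+1},V^k)$.
> 3. Return $(\hat u^k,V^k)$ for a uniformly random $k$, which may be drawn in advance.

> **Algorithm 2: SharedPhase$(u,V)$**
> 1. Set $x_0=u$. Let $g_0$ be the average over $M$ rounds of $\bar h+\frac1m\sum_{i\in S}[\widehat\nabla_uF_i(u,v_i)-h_i]$.
> 2. For blocks $j=0,\dots,\ell-1$:
>    - for $t=jB,\dots,(j+1)B-1$, set $x_{t+1}=x_t-\frac1R\big(g_j+D(x_t,x_{jB})\big)$;
>    - let $g_{j+1}$ be $g_j$ plus the average of $B$ copies of $D(x_{(j+1)B},x_{jB})$.
> 3. Draw $J$ uniformly from $\{0,\dots,M-1\}$. Return $(x_J,x_J)$ or $(x_J,x_M)$, each with probability $1/2$.

> **Algorithm 3: PersonalPhase$(u,V)$**
> 1. Set $V^+=V$. For $M$ rounds, each sampled device:
>    - sets $v_i^+\gets v_i^+-\frac1{2R}\widehat\nabla_vF_i(u,v_i)$, always evaluating at the input $v_i$;
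>    - if memory is on, then sets $h_i\gets\widehat\nabla_uF_i(u,v_i^+)$.
> 2. Return $V^+$.

The algorithm uses $W+4MK$ rounds. We state the assumptions in §3.1, explain the design in §3.2, and give the results in §3.3.

### 3.1 Assumptions

Throughout, $F(u^0,V^0)-\inf F\le\Delta$.

**Assumption 1 (Block smoothness).** Each $F_i$ is continuously differentiable, $\nabla_uF_i$ is $1$-Lipschitz in $u$, and $\nabla_vF_i$ is $1$-Lipschitz in $v_i$.

**Assumption 2 (Bounded variance).** Each call uses a fresh independent sample. It returns an unbiased estimate of $\nabla_uF_i$ or $\nabla_vF_i$, with variance at most $\sigma_u^2$ or $\sigma_v^2$ respectively.

**Assumption 3 (Optional gradient diversity).** For some $\delta\in[0,\infty]$ and all $u,V$,
$$\frac1n\sum_i\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|^2\le\delta^2 .$$

These are the assumptions behind (2), with the cross-Lipschitz conditions deleted and $\delta=\infty$ permitted.

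### 3.2 Challenges of Variance Reduction and Phased Alternation

This subsection is an informal guide to the proof.

**Noise that does not cancel.** A recursive estimator adds a gradient difference at every step. If the sample losses are not smooth, each difference carries full noise, however short the step, and this noise accumulates. We therefore update $g_j$ only once every $B$ steps and average the update over $B$ rounds. The accumulated variance is then proportional to $\ell/B=1/R$. This is the step size, so the cost is of the same order as in plain SGD.

**Stationarity at a common point.** Without cross-smoothness, we cannot use a Lipschitz bound to transfer a small personal gradient from one value of $u$ to another. The coin in Algorithm 2 avoids the transfer. One outcome keeps the progress of the whole shared phase, which pays for the shared gradient at $x_J$. The other runs the personal phase at $x_J$, which pays for the personal gradients at the same point.

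**Stale memory.** With memory on, a device refreshes $h_i$ whenever it changes $v_i$. Hence $h_i$ is out of date only in the variable $u$, where Assumption 1 applies.

### 3.3 Comparing PhasedAlt with Earlier Methods

For a target error $\varepsilon>0$, define
$$\sigma^2=\frac{\sigma_u^2}{m\tau_u}+\frac{p\,\sigma_v^2}{\tau_v},\qquad N=\min\Big\{n,\frac{\delta^2}\varepsilon\Big\}.$$
Let $W$ be the least integer $t\ge0$ with $(1-p)^t\min\{\delta^2/n,\,12n\Delta\}\le\varepsilon$, where $0^0=1$. Set
$$\mathcal T(\varepsilon)=\frac{\Delta\sigma^2}{\varepsilon^2}+\frac\Delta\varepsilon\Big(1+\frac{\sqrt N}m\Big)+\frac Nm+W .$$

**Theorem 1 (Convergence of PhasedAlt).** *Let Assumptions 1–3 hold and let $0<\varepsilon\le\Delta$. When run as in Corollary 5, PhasedAlt returns a point with $\mathbb E\,\mathcal G\le\varepsilon$ within $C\,\mathcal T(\varepsilon)$ rounds, where $C$ is an absolute constant.*

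To obtain (3), let $\varepsilon$ be a large multiple of its right side and use $W\le1+\frac nm\log(12n\Delta/\varepsilon)$. If this $\varepsilon$ exceeds $\Delta$, the initial point suffices by (4) below.

Let $T^\star(\varepsilon)$ be the least $T$ such that, in every dimension, some $T$-round algorithm in the protocol of §2 achieves $\mathbb E\,\mathcal G\le\varepsilon$ on all instances with the given parameters.

**Theorem 2 (Optimality).** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $1\le m\le n$, $\tau_u,\tau_v\ge1$, $\sigma_u,\sigma_v\ge0$, $\delta\in(0,\infty]$ and $0<\varepsilon\le c\min\{\delta^2,p\Delta\}$,*
$$T^\star(\varepsilon)\ge c\,\mathcal T(\varepsilon).$$
*This remains true if only instances with $\chi=0$ are allowed.*

Thus $T^\star\asymp\mathcal T$ in this range, both under our assumptions and under the stronger ones behind (2).

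| Method | Rounds to reach $\mathbb E\,\mathcal G\le\varepsilon$ | Extra requirements |
|---|---|---|
| FedAlt | $\frac\Delta{\varepsilon^2}\big[(1-p)\delta^2+\sigma_u^2+(p+\chi^2(1-p))\sigma_v^2\big]+\frac\Delta\varepsilon+\cdots$ | $\chi,\delta<\infty$ |
| FedAvg-P | $(1+\chi)\big[\frac\Delta{\varepsilon^2}\big(\sigma^2+\frac{(1-p)\delta^2}m\big)+\frac\Delta\varepsilon\big]$ | $\chi,\delta<\infty$ |
| SCAFFOLD-M | $\frac{\Delta\sigma^2}{\varepsilon^2}+\frac\Delta\varepsilon\big(1+\frac{n^{2/3}}m\big)$ | no $v_i$; initial pass over all devices |
| **PhasedAlt** | $\frac{\Delta\sigma^2}{\varepsilon^2}+\frac\Delta\varepsilon\big(1+\frac{\sqrt N}m\big)+\frac Nm+W$ | none |

**Where the gains are.** Put $z=(1-p)\delta^2/(m\varepsilon)$. Bernoulli's inequality gives $W\le1+z$. Treating $p\ge1/2$ and $p<1/2$ separately gives $N/m\le2+2z$. Since $\sqrt N\le1+N$, our bound never exceeds either of the first two rows by more than a constant factor when $\varepsilon\le\Delta$.

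Relative to those rows, $\chi$ disappears, and the heterogeneity term $\Delta\delta^2/(m\varepsilon^2)$ becomes $\min\{\Delta\delta/(m\varepsilon^{3/2}),\ \sqrt n\Delta/(m\varepsilon)\}$ plus the start-up cost $N/m+W$. Relative to SCAFFOLD-M, the noise term is the same and $n^{2/3}$ becomes at most $\sqrt n$. The start-up cost takes the place of its initial pass.

A sharper analysis of FedAlt could not give these gains. The following example is of the quadratic type used for SGD by Drori and Shamir (2020).

**Proposition 3 (Limit of FedAlt).** *Let $\delta<\infty$ and $T\ge1$, and let FedAlt use the shared step size $\eta/\tau_u$ with $0<\eta\le1$. There is an instance with exact gradients and $\chi=0$ on which the average of $\mathbb E\,\mathcal G$ over the first $T$ iterates is $\gtrsim\min\{\Delta,\sqrt{\Delta(1-p)\delta^2/(mT)}\}$.*

## 4 Discussion

In the range of Theorem 2, the coupling $\chi$ has no effect on the optimal number of rounds. In the worst case, local computation helps only by reducing variance.

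The analysis also applies to noisy finite sums, which Peng et al. (2026) list as an open direction. Take $m=\tau_u=1$ and no personal parameters. If components may be chosen freely, one pass replaces the warm-up, and the proof of Corollary 5 gives $O(n+\sqrt n\Delta/\varepsilon+\Delta\sigma_u^2/\varepsilon^2)$ calls. This matches the sum of their lower bound and that of Arjevani et al. (2023).

We do not claim optimality for $\varepsilon>c\min\{\delta^2,p\Delta\}$, in fixed dimension, or for other weightings of the personal gradients. The tuning uses the problem constants, and we have not tested PhasedAlt experimentally.

# Appendix

## A Convergence Analysis: Full Proofs

Section A.1 fixes notation. Sections A.2, A.3 and A.4 prove Theorem 1, Theorem 2 and Proposition 3. Section A.5 contains a sampling lemma used throughout.

### A.1 Review of Setup

Write $s_u=\sigma_u^2/\tau_u$ and $s_v=\sigma_v^2/\tau_v$, so that $\sigma^2=s_u/m+ps_v$. A unit gradient step in either block cannot decrease $F$ by more than $\Delta$. Hence
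$$\|\nabla_uF(u^0,V^0)\|^2\le2\Delta,\qquad\mathcal G(u^0,V^0)\le4\Delta.\tag{4}$$
By Lemma 11 and Assumption 1, conditionally on the past,
$$\mathbb E\,D(x,y)=\nabla_uF(x,V)-\nabla_uF(y,V),\qquad\operatorname{Var}D(x,y)\le\frac{\|x-y\|^2+2s_u}m.\tag{5}$$

Let $\mathbb E_k$ condition on the history up to the start of cycle $k$. At that time, put $r_i=\nabla_uF_i(u^k,v_i^k)-h_i$ and $\bar r=\frac1n\sum_ir_i$, and define
$$H_k=\frac1n\sum_i\|r_i\|^2,\qquad Z_k=\frac1n\sum_i\|r_i-\bar r\|^2\le H_k .$$
When memory is off we take $W=0$. Then all $h_i$ are zero and $Z_k\le\delta^2$.

### A.2 Convergence Analysis of PhasedAlt

**Theorem 4.** *Let $R\ge2$, $64\ell^2\le mR$ and $p\ell^2\le1$. If memory is on, assume also that $pM\ge2$. Then the output satisfies*
$$\mathbb E\,\mathcal G\le\frac{8\Delta}{K\ell^2}+\frac{48\sigma^2}R+\frac8{mM}\times\begin{cases}\delta^2,&\text{memory off},\\ \mathbb EH_0/K,&\text{memory on}.\end{cases}$$

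We first derive Theorem 1 by tuning the parameters.

**Corollary 5 (Final rate).** *Let $0<\varepsilon\le\Delta$, and take $N$ and $W$ from §3.3. Set*
$$R=\Big\lceil96+\frac{168\sigma^2}\varepsilon+\frac{80\sqrt N}m\Big\rceil,\qquad\ell=\min\{l\in\mathbb Z_{\ge1}:ml^2R\ge24N\},\qquad K=\Big\lceil\frac{27\Delta}{\ell^2\varepsilon}\Big\rceil .$$
*Turn memory on exactly when $\delta^2>n\varepsilon$. If $\delta^2>12n^2\Delta$ and the warm-up misses a device, return $(u^0,V^0)$ at once. Then $\mathbb E\,\mathcal G\le\varepsilon$, and the number of rounds is $\lesssim\mathcal T(\varepsilon)$.*

*Proof.* The conditions $64\ell^2\le mR$ and $p\ell^2\le1$ are clear if $\ell=1$. Otherwise $\ell^2\le4(\ell-1)^2<96N/(mR)$, and they follow from $mR\ge80\sqrt N$ and $R\ge96$. If memory is on, then $N=n$ and $pM\ge24$. So Theorem 4 applies. Each of the quantities
$$\frac{9\Delta}{K\ell^2},\qquad\frac{56\sigma^2}R,\qquad\frac{8N\varepsilon}{mM}\tag{6}$$
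is at most $\varepsilon/3$. There are three cases.

- If $\delta^2\le n\varepsilon$, then $W=0$ and $\delta^2=N\varepsilon$. The error is at most the sum of (6).
- If $n\varepsilon<\delta^2\le12n^2\Delta$, then (4) gives $\mathbb EH_0\le(1-p)^W(\delta^2+2\Delta)+s_u\le N\varepsilon+2\Delta+s_u$. Since $mR\ge16$ and $M\ge R$, the error is again at most the sum of (6).
- If $\delta^2>12n^2\Delta$, the warm-up misses some device with probability at most $n(1-p)^W\le\varepsilon/(12\Delta)$. By (4), this event contributes at most $\varepsilon/3$. Conditionally on its complement, $\mathbb EH_0\le s_u$, and the error is at most the sum of the first two terms of (6).

Finally, $W+4MK\le W+108R\Delta/\varepsilon+4M$ and $M\le R+96N/m$. Since $\varepsilon\le\Delta$, the total is $\lesssim\mathcal T(\varepsilon)$. ∎

*Proof of Theorem 4.* We may assume $\delta<\infty$ if memory is off. Adding the descent bounds of Claims 6 and 7 below gives
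$$\mathbb E_k\big[F(u^{k+1},V^{k+1})-F(u^k,V^k)\big]\le-\frac{\ell^2}8\mathbb E_k\mathcal G(\hat u^k,V^k)+\frac{\ell^2}2\Big(\frac{9\sigma^2}R+\frac{Z_k}{mM}-\frac{A_k}8\Big),$$
where $A_k\ge0$. Since $F$ is bounded below, this inequality and Claim 8 show by induction on $k$ that all terms are integrable. Telescoping yields
$$\mathbb E\,\mathcal G\le\frac{8\Delta}{K\ell^2}+\frac{36\sigma^2}R+\frac4K\sum_{k<K}\mathbb E\Big[\frac{Z_k}{mM}-\frac{A_k}8\Big].\tag{7}$$
If memory is off, $Z_k\le\delta^2$ finishes the proof. If it is on, summing Claim 8 gives
$$\sum_{k<K}\mathbb EZ_k\le\sum_{k<K}\mathbb EH_k\le2\mathbb EH_0+3\ell^4\sum_{k<K}\mathbb EA_k+3Ks_u .$$
We have $3\ell^4/(mM)=3\ell^2/(mR)\le1/8$, so the terms in $A_k$ are absorbed. The last term of (7) is therefore at most $8\mathbb EH_0/(KmM)+12\sigma^2/R$. ∎

**Claim 6 (Shared phase).** *There is $A_k\ge0$, determined at the start of cycle $k$, such that*
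$$\mathbb E_k\big[F(u^{k+1},V^k)-F(u^k,V^k)\big]\le\frac{\ell^2}2\Big(-\frac12\mathbb E_k\|\nabla_uF(\hat u^k,V^k)\|^2-\frac{A_k}8+\frac{9s_u}{mR}+\frac{Z_k}{mM}\Big)$$
*and $\mathbb E_k\|u^{k+1}-u^k\|^2\le3\ell^4A_k+s_u$.*

*Proof.* Write $f=F(\cdot,V^k)$, $\eta=1/R$ and $\mathbb E=\mathbb E_k$. Let $e_j=g_j-\nabla f(x_{jB})$. By (5), a step $t$ in block $j$ has the form
$$x_{t+1}=x_t-\eta(a_t+\xi_t),\qquad a_t=\nabla f(x_t)+e_j,$$
where $(\xi_t)$ is a martingale difference sequence. Define
$$G=\frac1M\sum_{t<M}\mathbb E\|\nabla f(x_t)\|^2,\qquad A=\frac1M\sum_{t<M}\mathbb E\|a_t\|^2,\qquad X=\frac1M\sum_{t<M}\mathbb E\|\xi_t\|^2,$$
and $\mathcal E=\max_j\mathbb E\|e_j\|^2$. These are finite by Assumptions 1 and 2. We take $A_k=A$, and note that $G=\mathbb E\|\nabla f(\hat u^k)\|^2$.

**Descent.** Smoothness and the identity $2\langle\nabla f(x_t),a_t\rangle=\|\nabla f(x_t)\|^2+\|a_t\|^2-\|e_j\|^2$ give
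$$\mathbb E[f(x_{t+1})-f(x_t)]\le\frac\eta2\,\mathbb E\big[-\|\nabla f(x_t)\|^2-(1-\eta)\|a_t\|^2+\|e_j\|^2+\eta\|\xi_t\|^2\big].$$
We have $u^{k+1}=x_I$, where $I$ is independent of the trajectory and $\frac12\le\mathbb P(I>t)\le1$ for $t<M$. Multiply by $\mathbb P(I>t)$ and sum over $t$. Since $\eta\le\frac12$ and $\eta M=\ell^2$,
$$\mathbb E[f(u^{k+1})-f(u^k)]\le\frac{\ell^2}2\Big(-\frac G2-\frac A4+\mathcal E+\eta X\Big).\tag{8}$$

**Movement within a block.** For $jB\le t\le(j+1)B$, Cauchy–Schwarz and martingale orthogonality give
$$\mathbb E\|x_t-x_{jB}\|^2\le d_j:=2\eta^2\sum_{t'=jB}^{(j+1)B-1}\big(B\,\mathbb E\|a_{t'}\|^2+\mathbb E\|\xi_{t'}\|^2\big).$$
Put $Y=\frac1\ell\sum_{j<\ell}(d_j+2s_u)=2\ell^2A+\frac{2\ell}RX+2s_u$. By (5), $X\le Y/m$. Since $2\ell/(mR)\le1/2$, it follows that
$$Y\le4(\ell^2A+s_u).\tag{9}$$

**Estimator error.** Lemma 11 gives $\mathbb E\|e_0\|^2\le(Z_k+s_u)/(mM)$. By (5), the increments $e_{j+1}-e_j$ are conditionally centered, with second moments at most $(d_j+2s_u)/(mB)$. Hence $\mathcal E\le\mathbb E\|e_0\|^2+Y/(mR)$. Using (9) and $64\ell^2\le mR$,
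$$\mathcal E+\eta X\le\frac{Z_k+s_u}{mM}+\frac{2Y}{mR}\le\frac{Z_k}{mM}+\frac A8+\frac{9s_u}{mR}.$$
Substituting this in (8) proves the first assertion. For the second, condition on $I$ and bound the movement as before:
$$\mathbb E\|x_I-x_0\|^2\le2\eta^2(M^2A+MX)\le2\ell^4A+\frac{2\ell^2}{mR}Y\le3\ell^4A+s_u.\qquad∎$$

**Claim 7 (Personal phase).**
$$\mathbb E_k\big[F(u^{k+1},V^{k+1})-F(u^{k+1},V^k)\big]\le-\frac{p\ell^2}{8n}\sum_i\mathbb E_k\|\nabla_vF_i(\hat u^k,v_i^k)\|^2+\frac{p\ell^2s_v}{8R}.$$

*Proof.* Condition on the start of the personal phase. Put $\gamma=1/(2R)$ and $w_i=\nabla_vF_i(u^{k+1},v_i^k)$. Device $i$ is sampled $\nu_i\sim\mathrm{Bin}(M,p)$ times, and $\mathbb E\nu_i^2\le pM(1+pM)$. Its displacement is $-\gamma$ times a sum of $\nu_i$ independent unbiased estimates of $w_i$. By smoothness in $v_i$, the expected change in $F_i$ is at most
$$-\gamma pM\|w_i\|^2+\frac{\gamma^2pM}2\big((1+pM)\|w_i\|^2+s_v\big)\le-\frac{p\ell^2}4\|w_i\|^2+\frac{p\ell^2s_v}{8R}.$$
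Here we used $\gamma(1+pM)=\frac1{2R}+\frac{p\ell^2}2\le1$. The independent coin in Algorithm 2 gives $\mathbb E_k\|w_i\|^2\ge\frac12\mathbb E_k\|\nabla_vF_i(\hat u^k,v_i^k)\|^2$. Now average over $i$. ∎

**Claim 8 (Memory).** *If memory is on, then $\mathbb E_kH_{k+1}\le\frac12H_k+\frac32\ell^4A_k+\frac32s_u$.*

*Proof.* A device sampled in the personal phase ends it with a fresh estimate of $\nabla_uF_i(u^{k+1},v_i^{k+1})$, whose mean squared error is at most $s_u$. A device is missed with probability $(1-p)^M\le e^{-2}\le\frac14$, independently of the shared phase. In that case neither $h_i$ nor $v_i$ changes, so its squared error is at most $2\|r_i\|^2+2\|u^{k+1}-u^k\|^2$. Therefore
$$\mathbb E_kH_{k+1}\le s_u+\tfrac12H_k+\tfrac12\mathbb E_k\|u^{k+1}-u^k\|^2 ,$$
and Claim 6 completes the proof. ∎

### A.3 Lower Bound for All Algorithms

Symbols introduced here are local to this subsection. We take the initial point to be the origin. By adding dummy calls, we may assume that each sampled device uses its whole budget. Every hard instance depends on only one of the two blocks, so $\chi=0$. The instances are random, and a lower bound on the average error implies the same bound for some fixed instance.

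**The hard function.** Fix smooth monotone functions $\Psi,\Gamma,\zeta:\mathbb R\to[0,1]$ such that:

- $\Psi=0$ on $(-\infty,0.8]$ and $\Psi=1$ on $[0.9,\infty)$;
- $\Gamma=0$ on $(-\infty,0.75]$ and $\Gamma=1$ on $[0.8,\infty)$;
- $\zeta(0)=1$ and $\zeta=0$ on $[1/2,\infty)$.

Let $\theta_1,\dots,\theta_K\in\mathbb R^d$ have independent uniform entries $\pm d^{-1/2}$. For $x=(x_1,\dots,x_K)\in(\mathbb R^d)^K$, put
$$\pi(x_j)=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad y_j=\langle\theta_j,\pi(x_j)\rangle,\qquad y_0=1,\qquad\rho_j=\sum_{l\ge j}\Gamma(y_l)^2 .$$
For $b=(b_1,\dots,b_K)\in(\mathbb R^d)^K$, define
$$f(x)=\frac{\|x\|^2}{200}-\sum_{j=1}^K\Psi(y_{j-1})(1+y_j),$$
$$f^b(x)=f(x)-\sum_{j=1}^K\Psi(y_{j-1})\,\zeta(\rho_j)\,\langle b_j-\theta_j,\pi(x_j)\rangle .$$
The map $b\mapsto f^b$ is affine, and $f^\theta=f$. Let $O_j$ be the open set on which $y_l<3/4$ for all $l\ge j$.

**Claim 9 (Geometry).** *There are absolute constants $c_0,C_0>0$ such that:*

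- *(a) $f(0)-\inf f\le2K$ and $\|\nabla^2f\|\le C_0$;*
- *(b) the gradient and Hessian of $f^b-f$ have norm at most $C_0\max_j\|b_j-\theta_j\|$ everywhere;*
- *(c) $\|\nabla f\|\ge c_0$ on $O_K$;*
- *(d) on $O_j$, $f^b$ agrees with a globally defined smooth function $f_j^b$ that involves only $\theta_1,\dots,\theta_{j-1}$ and $b_1,\dots,b_j$.*

Given $\alpha,\beta>0$, write $[g](x)=\alpha^2\beta\,g(x/(\alpha\beta))$. This scaling multiplies gradients by $\alpha$ and divides Hessians by $\beta$. We always take $K=\lfloor\Delta/(2\alpha^2\beta)\rfloor$, so $[f]$ has initial gap at most $\Delta$.

Consider an oracle whose answers have the form $\nabla[f^b]$, and fix all randomness except $\theta$. Suppose each call to it is assigned a *level* in $\{1,\dots,K\}$ that does not depend on $\theta$. Give the output level $K$. The *ideal run* of the algorithm answers each call of level $j$ with $\nabla[f_j^b]$ instead.

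**Claim 10 (Hiding).** *Suppose that, in the ideal run, each point of level $j$ is a function of $\theta_1,\dots,\theta_{j-1}$ and a fixed set of at most $d/2$ entries of $\theta_j$. If $d$ is large enough in terms of $K$ and the number of calls, then the real output satisfies $\|\nabla[f]\|\ge c_0\alpha$ with probability at least $3/4$.*

We prove the theorem first and the two claims afterwards.

*Proof of Theorem 2.* It suffices to show that each term of $\mathcal T$ is $\lesssim T^\star$.

**Heterogeneity.** Let $2\le Q\le n$ be an integer. Split the devices into $Q$ groups of sizes $n_a\ge n/(2Q)$. Split the coordinates of $\mathbb R^d$ into $Q$ equal parts, with projections $P_a$. For a device $i$ in group $a$, set
$$b_{ij}=\frac n{n_a}P_a\theta_j,\qquad F_i(u,v_i)=[f^{b_i}](u),\qquad\alpha=\frac{2\sqrt\varepsilon}{c_0},\qquad\beta=4C_0\sqrt Q .$$
All gradients are exact. Since $\frac1n\sum_ib_{ij}=\theta_j$, we have $F=[f]$. Also $\|b_{ij}-\theta_j\|\le3\sqrt Q$. By Claim 9, each $F_i$ is $1$-smooth and the diversity is at most $9C_0^2\alpha^2Q$. Hence, for an absolute $c_1\in(0,1]$, the instance is admissible and has $K\ge2$ whenever
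$$2\le Q\le\min\{n,\ c_1\delta^2/\varepsilon,\ c_1\Delta^2/\varepsilon^2\}.\tag{10}$$

Let $r=\max\{1,\lfloor Q/(2m)\rfloor\}$, and suppose $T\le(K-1)r$. Give level $1$ to the calls in the first $r$ rounds, level $2$ to those in the next $r$ rounds, and so on.

In the ideal run, a query of level $j$ does not depend on $\theta_l$ for $l>j$. It depends on $\theta_j$ only through the querying device and the devices sampled in earlier rounds of that level. These belong to at most $1+m(r-1)\le Q/2$ groups. The ideal output does not depend on $\theta_K$. So Claim 10 applies and gives $\mathbb E\,\mathcal G\ge3\varepsilon$. Therefore
$$T^\star>(K-1)r\gtrsim\frac\Delta{\varepsilon\sqrt Q}\max\Big\{1,\frac Qm\Big\}.\tag{11}$$

For small $c$, the choice $Q=2$ satisfies (10). It gives
$$T^\star\gtrsim\Delta/\varepsilon\ge1/p\ge N/m.\tag{12}$$
This also covers the term $\Delta\sqrt N/(m\varepsilon)$ when $\sqrt N\le m$. Otherwise $m<\sqrt n$, so $\Delta/\varepsilon\ge1/(cp)\ge\sqrt n/c$, and the last constraint in (10) is inactive for small $c$. We may then take $Q=\lfloor\min\{n,c_1\delta^2/\varepsilon\}\rfloor\gtrsim N$, and (11) gives $T^\star\gtrsim\Delta\sqrt N/(m\varepsilon)$.

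**Shared noise.** Let every $F_i$ equal $[f](u)$, with $\alpha=2\sqrt\varepsilon/c_0$ and $\beta=C_0$. Then $K\ge1$ for small $c$. Define $q$ by $1/q=1+\sigma_u^2/(C_0\alpha)^2$. Each call draws $\xi\sim\mathrm{Bernoulli}(q)$ and returns $\nabla[f^b]$ with $b=(\xi/q)\theta$. This estimate is unbiased. By Claim 9(b), its variance is at most $(C_0\alpha)^2(1/q-1)=\sigma_u^2$.

Order the calls by round, then device, then local order. The level of a call is one plus the number of earlier calls with $\xi=1$. If $2qm\tau_uT\le K/4$, then by Markov's inequality fewer than $K$ calls have $\xi=1$, with probability at least $3/4$.

On that event, every ideal point of level $j$ depends only on $\theta_1,\dots,\theta_{j-1}$, because all earlier calls of level $j$ had $b=0$. Claim 10 gives $\mathbb E\,\mathcal G\ge(3/4)^2\cdot4\varepsilon>\varepsilon$. Hence
$$T^\star>\frac K{8qm\tau_u}\gtrsim\frac{\Delta\sigma_u^2}{m\tau_u\varepsilon^2}.$$

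**Personal noise.** Let $F_i=[f](v_i)$, with an independent $\theta$ for each device, $\alpha=2\sqrt{\varepsilon/p}/c_0$ and $\beta=C_0$. The condition $\varepsilon\le cp\Delta$ ensures $K\ge1$. Use the preceding oracle with $\sigma_v$ in place of $\sigma_u$.

Fix $i$, condition on the other devices' functions, and assign levels using only the calls of device $i$. The expected number of its calls with $\xi=1$ is $qp\tau_vT$. If this is at most $K/4$, the same argument gives $\mathbb E\|\nabla_vF_i\|^2>\varepsilon/p$ at the output. This holds for every $i$, so $\mathbb E\,\mathcal G>\varepsilon$. Since $K\gtrsim p\Delta/\varepsilon$ and $1/q\gtrsim p\sigma_v^2/\varepsilon$,
$$T^\star>\frac K{4qp\tau_v}\gtrsim\frac{\Delta\,p\,\sigma_v^2}{\tau_v\varepsilon^2}.$$

**Warm-up.** Put $\kappa=\min\{\delta^2/n,n\Delta\}$ and $\lambda^2=\min\{\kappa,\Delta\}$. Let $k$ be the largest odd integer not exceeding $\kappa/\lambda^2$, so that $\kappa/(3\lambda^2)\le k\le n$. Draw signs $z_1,\dots,z_k$ uniformly subject to $|\sum_iz_i|=1$, and set $z_i=0$ for $i>k$. For scalar $u$, let
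$$F_i=u^2/2-n\lambda z_iu,$$
with exact gradients. The initial gap is $\lambda^2/2\le\Delta$, and the diversity is at most $kn\lambda^2\le\delta^2$.

Condition on the sampled sets, and suppose some device $i\le k$ is never sampled. With probability $(k+1)/(2k)\ge1/2$, the other signs sum to zero. Given those signs, $z_i$ is uniform and independent of the output $u$, while $F'(u)=u-\lambda z_i$. Thus $\mathbb E\,\mathcal G\ge\frac12\lambda^2\,\mathbb P(U>0)$, where $U$ counts the unsampled devices among the first $k$.

Let $\mu=\mathbb EU=k(1-p)^T$. Two given devices are both missed with probability at most $(1-p)^{2T}$, so $\mathbb EU^2\le\mu+\mu^2$. Cauchy–Schwarz gives $\mathbb P(U>0)\ge\mu/(1+\mu)\ge\frac12\min\{1,\mu\}$. Considering $\kappa\le\Delta$ and $\kappa>\Delta$ separately, we get
$$\mathbb E\,\mathcal G\ge\tfrac1{12}\min\{\Delta,\ \kappa(1-p)^T\}.$$
As $\varepsilon<\Delta/12$, this forces $\kappa(1-p)^{T^\star}\le12\varepsilon$. Now $\min\{\delta^2/n,12n\Delta\}\le12\kappa$ and $e^5>144$, so $W\le T^\star+\lceil5/p\rceil$. By (12), $W\lesssim T^\star$. ∎

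*Proof of Claim 9.* For any $w$, the function $\langle w,\pi(\cdot)\rangle$ and its first two derivatives are bounded by an absolute multiple of $\|w\|$.

(a) We have $f(0)=-1$ and $f\ge-2K$. The Hessian is block tridiagonal with bounded blocks.

(b) The $j$th summand of $f^b-f$ is supported in $\{y_{j-1}\ge0.8,\ \rho_j\le1/2\}$. These closed sets are disjoint, because $y_{j'-1}\ge0.8$ forces $\rho_j\ge1$ for every $j<j'$. So it suffices to bound one summand. The Hessian of $\rho_j$ is block diagonal with bounded blocks, and
$$\|\nabla\rho_j\|^2=4\sum_{l\ge j}\Gamma(y_l)^2\Gamma'(y_l)^2\|\nabla y_l\|^2\lesssim\rho_j .$$
Hence $\zeta(\rho_j)$ has bounded first and second derivatives, and the product rule gives the claim.

(c) Take the first $j$ with $y_j<0.9$. Then $\Psi(y_{j-1})=1$, and
$$\nabla_{x_j}f=\frac{x_j}{100}-a\,\frac{\theta_j-y_j\pi(x_j)}{\sqrt{1+\|x_j\|^2}},\qquad a\in[1,\,1+2\sup\Psi'] .$$
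Here $a=1+\Psi'(y_j)(1+y_{j+1})$ if $j<K$, and $a=1$ if $j=K$. By rotation invariance, we may regard this vector as a function of $a$ and $x_j\in\mathbb R^2$, with $\theta_j=(1,0)$. Its norm is continuous and tends to infinity with $\|x_j\|$, uniformly in $a$.

The vector can vanish only if $x_j=t\theta_j$ with $t(1+t^2)^{3/2}=100a$. That forces $t>3$, and so $y_j>3/\sqrt{10}>0.9$. Its norm therefore has a positive minimum $c_0$ on the closed set $\{y_j\le0.9\}$, and $c_0$ does not depend on $d$ or $K$.

(d) On $O_j$, all summands of index $l>j$ vanish, and $\rho_j=0$. The two summands of index $j$ combine to $-\Psi(y_{j-1})(1+\langle b_j,\pi(x_j)\rangle)$. For $l<j$, the sum defining $\rho_l$ can be cut off at index $j-1$. The resulting formula defines $f_j^b$. ∎

*Proof of Claim 10.* Divide all points by $\alpha\beta$, and consider an ideal point of level $j$. By Cauchy–Schwarz, the entries of $\theta_j$ on which it depends contribute at most $1/\sqrt2<0.71$ to $y_j$.

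The rest of $y_j$, and each $y_l$ with $l>j$, is conditionally a sum of independent signs whose squared coefficients sum to at most $1/d$. By Hoeffding's inequality, each exceeds $0.04$ with probability at most $e^{-d/1250}$. For large $d$, a union bound shows that, with probability at least $3/4$, every ideal point lies in the set $O_j$ of its level.

On this event, Claim 9(d) and induction over the calls show that the real and ideal runs coincide. The output then lies in $O_K$, and Claim 9(c) applies. ∎

### A.4 Lower Bound for FedAlt

*Proof of Proposition 3.* Choose real numbers $b_i$ with mean zero and mean square $\delta^2$. For $u=(x,y)\in\mathbb R^2$, let
$$F_i=\tfrac12(x-b_i)^2+\tfrac\mu2y^2,\qquad\mu=\min\{1,1/(2\eta T)\}.$$
Start at $x_0=0$ and $y_0=\sqrt{2\Delta/\mu}$. For $t\le T$, we have $y_t=(1-\mu\eta/\tau_u)^{\tau_ut}y_0\ge y_0/2$. So the second coordinate contributes at least $\mu\Delta/2$ to $\mathcal G$. If $\eta T\le2$, this is at least $\Delta/8$.

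Suppose $\eta T>2$. The first coordinate satisfies
$$x_{t+1}=(1-a)x_t+\frac am\sum_{i\in S}b_i,\qquad a=1-(1-\eta/\tau_u)^{\tau_u}\in[\eta/2,1].$$
By Lemma 11, the sample mean has variance $\nu\ge(1-p)\delta^2/m$. For $t\ge T/2$,
$$\mathbb Ex_t^2=a\nu\,\frac{1-(1-a)^{2t}}{2-a}\ge\frac{\eta\nu}8 .$$
At least a third of the indices $t<T$ satisfy $t\ge T/2$. The average error is therefore at least $\Delta/(4\eta T)+\eta\nu/24\gtrsim\sqrt{\Delta\nu/T}$. ∎

### A.5 Technical Lemma

The following fact is standard. Its noiseless case also appears in Pillutla et al. (2022).

**Lemma 11 (Sampling).** *Let $a_1,\dots,a_n$ have mean $\bar a$, and put $Z=\frac1n\sum_i\|a_i-\bar a\|^2$. For a uniform $m$-subset $S$, the average $\frac1m\sum_{i\in S}a_i$ has mean $\bar a$ and variance $\frac{n-m}{m(n-1)}Z$. If each sampled vector receives independent centered noise of variance at most $s$, the variance is at most $(Z+s)/m$.*

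*Proof.* Assume $\bar a=0$. A given index lies in $S$ with probability $\frac mn$, and a given pair with probability $\frac{m(m-1)}{n(n-1)}$. Expanding the square and using $\sum_{i\ne j}\langle a_i,a_j\rangle=-nZ$ gives the formula. The noise adds at most $s/m$. ∎
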